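\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\exn}{\operatorname{ex}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{From Trapping Sets Back to Cages: Exact Minimum Sizes of Trapping Sets with Few Unsatisfied Checks When the Cage Is a Moore Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the smallest leafless elementary trapping set with $b$ unsatisfied checks that can occur in a low-density parity-check (LDPC) code of variable degree $d$ and girth $g$. Dehghan and Banihashemi bounded its size from above in terms of the $(d;g/2)$-cage, and proved equality for $b=0$. In this paper, we find the exact size when $g\ge10$ and the cage is a Moore graph, as it is for $g\in\{12,16,24\}$ whenever $d-1$ is a prime power. The result covers $b\le 3d-5$ for every such $d$, and $b\le\varepsilon_1d^{7/6}$ for sufficiently large $d$, where $\varepsilon_1>0$ is an absolute constant. Odd values $b<d-2$ are excluded. The main tool is an embedding theorem. For fixed even girth and large $d$, a graph of maximum degree $d$ that has at most the Moore number of nodes, and is missing few enough nodes and edges, is a subgraph of a generalized polygon.
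\end{abstract}

\section{Introduction}

The error floor of an LDPC code is governed by small subgraphs of its Tanner graph called trapping sets. An $(a,b)$ trapping set has $a$ variable nodes and $b$ check nodes of odd degree. In variable-regular codes, the most harmful ones are usually the leafless elementary trapping sets (LETSs). It is therefore natural to ask for the smallest size $\T^b_{LETS}(d;g)$ that such a set can have, given $b$, the variable degree $d$ and the girth $g=2\gamma$.

Lower bounds were derived in \cite{HB,AS}, and for codes that avoid prescribed subgraphs in \cite{Xiong,Zhao}. Dehghan and Banihashemi \cite{DB} obtained upper bounds from the order $n$ of the $(d;\gamma)$-cage. Their main theorem gives $\T^0_{LETS}=n$, together with bounds between $n-2$ and $n+1$ for certain $b\le\max\{2d-2,d+2\}$. For $b>0$, their evidence of tightness is a comparison with computer searches for $g\le10$.

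The closest later work that we know is by Luko\v{t}ka, M\'a\v{c}ajov\'a and Rajn\'ik \cite{LMR}, who studied the problem in the language of multipoles. For $b<(d-2)\gamma$, they extended the upper bounds to a single formula $n-\theta(b)$, where $\theta(b)$ is about $(b-2)/(d-2)$. They also proved a lower bound that is within $\gamma^2/2$ of the Moore bound, apart from some small parameters. They showed that their formula is exact for $\gamma\in\{3,4\}$, and computed the values for $d=3$, $\gamma\le8$ and for $d=4$, $\gamma\le6$.

In this work, we treat the remaining girths at which the cage can be a Moore graph. Assume that it is one, and that $b$ is not an odd number below $d-2$. We prove that $n-\theta(b)$ is the exact value for every $d$ if $b\le3d-5$. For sufficiently large $d$, we prove that it is exact in the whole range $b<(d-2)\gamma$. We then go beyond that range and determine $\T^b_{LETS}$ for $b\le\varepsilon_1d^{7/6}$. For large $d$ and several families of values of $b$, we also find all the structures of minimum size.

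The proof for large $d$ reverses the construction of \cite{DB}: we start from a trapping set and rebuild the cage. For $\gamma=6$, this amounts to completing a partial projective plane. That is a classical subject \cite{Metsch}, which has been applied to Zarankiewicz numbers in \cite{DHS}, and we do not claim the embedding phenomenon as new in that case. We know of no comparable theorem for generalized quadrangles or hexagons. Two of our ingredients come from earlier work. The count in Subsection~\ref{small} is the averaging argument of \cite{LMR} with a truncation added. Fact~\ref{exchange} is a local form of the standard observation that, in a regular graph, the matrix recording the departure from a Moore graph commutes with the adjacency matrix; see, e.g., \cite{BI}.

Section~\ref{prelim} contains the definitions and the known results that we use. In Section~\ref{main}, we state the main theorem, prove it for small $b$, establish the embedding theorem and derive its consequences. Section~\ref{concl} concludes the paper. Three auxiliary facts are proved in the appendix.

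\section{Preliminaries}\label{prelim}

\subsection{Definitions and notations}

Throughout, $d\ge3$, $q=d-1$ and $\gamma=g/2\ge5$. A trapping set is \emph{elementary} (an ETS) if all its check nodes have degree one or two. Its \emph{normal graph} has the variable nodes as nodes and the degree-two check nodes as edges. An ETS is a LETS if its normal graph has minimum degree at least two. It is an ETS with leaf (ETSL) if the normal graph has a node of degree one. As in \cite{DB}, we consider only ETSLs that contain a cycle, and a trapping set of a code of girth $g$ need not itself contain a $g$-cycle.

A \emph{partial graph} is a simple graph of maximum degree at most $d$ with no cycle shorter than $\gamma$. A node $v$ carries $\delta(v)=d-\deg v$ \emph{stubs}. A partial graph with $a$ nodes and $e$ edges thus has $b=da-2e$ stubs. The normal graphs of $(a,b)$ ETSs are exactly the partial graphs with $a$ nodes and $b$ stubs. The distance to a stub means the distance to the node that carries it. We write $S_i(v)$ for the set of nodes at distance $i$ from $v$.

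All walks in this paper are \emph{non-backtracking}, and $B_l(u,w)$ is the number of walks of length $l$ from $u$ to $w$. In a partial graph, two different walks with the same ends have total length at least $\gamma$. We use this without further comment.

\subsection{Background on cages}

Let $n=n(d;\gamma)$ be the least order of a $d$-regular graph of girth $\gamma$. Put
\[
m=\lfloor(\gamma-1)/2\rfloor,\qquad \kappa_j=1+q+\dots+q^{j-1}.
\]
The Moore bound states that $n\ge M=M(d;\gamma)$, where $M=1+d\kappa_m$ for odd $\gamma$ and $M=2\kappa_{m+1}$ for even $\gamma$. In both cases $dM$ is even. A graph attaining the bound is a \emph{Moore graph}.

For $\gamma\ge5$, Moore graphs can exist only if $\gamma=5$ and $d\in\{3,7,57\}$, or if $\gamma\in\{6,8,12\}$. In the latter case they are the incidence graphs of generalized polygons of order $(q,q)$, and they exist for every prime power $q$ \cite{EJ}.

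\subsection{Known bounds on the minimum size of trapping sets}

We use the following two lower bounds.

\begin{theo}\label{known}
(i) \cite{AHL} A graph of girth at least $\gamma$ and average degree $\bar d\ge2$ has at least $M(\bar d;\gamma)$ nodes.

(ii) \cite[Theorem 9]{LMR} For $\gamma\ge5$, a partial graph that contains a cycle and has fewer than $(d-2)\gamma$ stubs has at least $M/2$ nodes.
\end{theo}

If $d$ is even, so is the number of stubs. We therefore assume that $b$ is even or $d$ is odd, and define
\[
\theta(b)=\max\Big\{t\in\mathbb Z:\ t\le\max\{0,\tfrac{b-2}{d-2}\},\ \ dt\equiv b \pmod 2\Big\}.
\]
A partial graph with $M-t$ nodes and $b$ stubs satisfies $dt\equiv b\pmod2$. For such a graph,
\begin{equation}\label{beyond}
t>\theta(b)\quad\Longrightarrow\quad t\ge1\ \text{ and }\ b\le(d-2)t .
\end{equation}
We call $b$ \emph{admissible} if it is even, or if $b$ and $d$ are odd and $b\ge d-2$.

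The next bound uses the constructions of \cite[Theorem 2]{DB} and \cite[Proposition 13]{LMR}. Since our range of $b$ is different, the appendix contains a proof.

\begin{fact}\label{upper}
If $b$ is admissible and $\theta(b)\le d$, then $\T^b_{LETS}(d;g)\le n-\theta(b)$.
\end{fact}

\section{From Trapping Sets to Cages: Derivation of the Exact Sizes}\label{main}

For some large values of $b$, there are very small LETSs, such as cycles. Let $\exn(k)$ be the largest number of edges in a graph on $k$ nodes with no cycle shorter than $\gamma$. We call $b>0$ \emph{degenerate} if
\[
b=dk-2e,\quad\text{where } k=\lceil b/d\rceil \text{ and $e$ is an integer with } k\le e\le\exn(k).
\]
No $b<(d-2)\gamma$ is degenerate. Indeed, such a $b$ has $k\le\gamma$, and $k\le e\le\exn(k)$ would force $k=e=\gamma$ and $b=(d-2)\gamma$.

\begin{theo}\label{exact}
Suppose that $g\ge10$, that a Moore graph of degree $d$ and girth $g/2$ exists, and that $b$ is admissible.

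(i) If $b\le3d-5$, or if $d=3$, $b=5$ and $g\ge12$, then
\[
\T^b_{LETS}(d;g)=n(d;g/2)-\theta(b).
\]

(ii) There are absolute constants $d_0$ and $\varepsilon_1>0$ such that, for $d\ge d_0$ and $b\le\varepsilon_1d^{7/6}$,
\[
\T^b_{LETS}(d;g)=\begin{cases}\lceil b/d\rceil&\text{if $b$ is degenerate},\\ n(d;g/2)-\theta(b)&\text{otherwise.}\end{cases}
\]
In particular, for $d\ge d_0$ the second formula holds for every admissible $b<(d-2)g/2$.
\end{theo}

\subsection{Small values of $b$ and arbitrary variable degree}\label{small}

Part (i) of Theorem~\ref{exact} follows from Fact~\ref{upper} and the next theorem, which does not assume that a Moore graph exists.

\begin{theo}\label{lowsmall}
Let $b\le3d-5$, or let $d=3$, $b=5$ and $\gamma\in\{6,8,12\}$. Then every partial graph that has $b$ stubs and contains a cycle has at least $M-\theta(b)$ nodes.
\end{theo}

\begin{proof}
Suppose that the graph has $M-t$ nodes with $t>\theta(b)$. By \eqref{beyond} and Theorem~\ref{known}(ii), we have $1\le t\le M/2$ and $b\le(d-2)t$.

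A \emph{root} is a node if $\gamma$ is odd, and an edge if $\gamma$ is even. The number of nodes within distance $m$ of a root is $M$, less $\kappa_{m-i}$ for each stub at distance $i<m$. These losses add up to at least $t$. They still do so if each loss is replaced by $\min\{t,\kappa_{m-i}\}$. A stub is at distance $i$ from at most $q^i$ nodes and at most $q^{i+1}$ edges. Summing over the roots gives
\begin{equation}\label{trunc}
tR(t)\le b\sum_{i=0}^{m-1}q^i\min\{t,\kappa_{m-i}\},
\end{equation}
where $R(t)=M-t$ for odd $\gamma$, and $R(t)=(d(M-t)-b)/(2q)$ for even $\gamma$.

Assume first that $b\le3d-5$. If $t>\kappa_m$, we replace $t$ by $\kappa_m$ in \eqref{trunc}. The right side is unchanged. The left side does not increase, because it is a positive multiple of $t(M'-t)$, with $M'=M$ or $M'=M-b/d$ respectively, and $M/2+\kappa_m\le M'$. Since $\kappa_m\ge d$, we still have $b\le(d-2)t+2$.

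For odd $\gamma$, $R(t)=d\kappa_m+1-t$. For even $\gamma$, $R(t)$ exceeds this value by $((d-2)t+2-b)/(2q)\ge0$. With $K=\kappa_{m-1}\ge1$, inequality \eqref{trunc} therefore gives $P(t)\le0$, where
\begin{align*}
P(t)&=t(d\kappa_m+1-t)-b(q^{m-1}+tK)\\
&=K\big[tdq-b(d-2+t)\big]+t(d+1-t)-b .
\end{align*}
We show that $P(t)>0$ in each possible case.

First let $t=\kappa_m$. From $q^{m-1}/\kappa_m\le q/d$ and $b\le3d-5\le q^2$, we get
\[
\frac{P(\kappa_m)}{\kappa_m}\ge(q^2-b)K+d-\frac{bq}{d}\ge\frac{d(d-3)(d-4)+2d-5}{d}>0 .
\]
Next let $t<\kappa_m$ and $t\le3$. No replacement was made, so $b\le(d-2)t$, and
\[
P(t)\ge Kt\,[(3-t)(d-2)+2]+t(3-t)>0 .
\]
Finally let $4\le t<\kappa_m$. We have $P(4)\ge K(d^2-5d+10)+d-7$. This is positive for $d\ge4$. It is also positive for $d=3$, where $\kappa_m>4$ forces $K\ge3$. As $P$ is concave and $P(\kappa_m)>0$, it follows that $P(t)>0$.

It remains to consider $d=3$ and $b=5$, where $5\le t\le M/2$. For $\gamma=6,8,12$, inequality \eqref{trunc} gives, respectively,
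\[
t(37-3t)\le100,\qquad t(85-3t)\le340,\qquad t(373-3t)\le20(7t+40).
\]
Each of these fails at $t=5$ and at $t=M/2$, and hence, by concavity, in between.
\end{proof}

\begin{rem}
Table~\ref{tab} lists some of the resulting values. Those for $d=3$, $g\le16$ and for $d=4$, $g=12$ agree with the computations in \cite{LMR}. For Moore parameters with $g\ge12$, Theorem~\ref{exact}(i) covers every $b$ considered in \cite[Theorem 2]{DB}. The best bound given there for each $b$ is exact, except for $d=3$ and $b=5$, where the value is $n-3$ rather than $n-1$.
\end{rem}

\begin{table}[ht]
\caption{Exact values of $\T^b_{LETS}(d;g)$ from Theorem~\ref{exact}(i)}\label{tab}
\centering
\begin{tabular}{|c|c||c|c|c|}\hline
$d$&$b$&$g=12$&$g=16$&$g=24$\\\hline\hline
3&1&15&31&127\\
&0, 2&14&30&126\\
&3&13&29&125\\
&4&12&28&124\\
&5&11&27&123\\\hline
4&0, 2&26&80&728\\
&4&25&79&727\\
&6&24&78&726\\\hline
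5&3&43&171&2731\\
&0, 2, 4, 6&42&170&2730\\
&5, 7, 9&41&169&2729\\
&8, 10&40&168&2728\\\hline
6&0, 2, 4&62&312&7812\\
&6, 8&61&311&7811\\
&10, 12&60&310&7810\\\hline
\end{tabular}
\end{table}

\subsection{Embedding a trapping set in a cage}

In this subsection, $\gamma=2m+2$ with $m\ge2$, and the constants in $O(\cdot)$ depend only on $m$.

\begin{theo}\label{embed}
For every even $\gamma\ge6$, there is $\varepsilon>0$ with the following property. Let $H$ be a partial graph with $M-t$ nodes, $t\ge0$, and $b\le dt+2h$ stubs, where
\[
h\ge(t+1)^2\qquad\text{and}\qquad (t+1)^4h\le\varepsilon d .
\]
Then $H$ is a subgraph of a Moore graph of degree $d$ and girth $\gamma$.
\end{theo}

For a bipartite graph $G$, let $J(u,w)=1$ if $u$ and $w$ are on the same side and $m$ is even, or on different sides and $m$ is odd. Let $J(u,w)=0$ otherwise. Define the symmetric matrix
\[
f_G=J-(B_m+B_{m-2}+B_{m-4}+\cdots).
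\]
In a $d$-regular graph, exactly $\kappa_{m+1}$ walks of lengths $m,m-2,\dots$ start at each node. Our aim is to extend $H$ to a $d$-regular graph $G$ with $f_G=0$. We need two facts, whose proofs are in the appendix.

\begin{fact}\label{exchange}
Let $G$ be any bipartite graph. If all nodes at distance less than $k$ from $u$ or from $w$ have degree $d$, then
\[
\sum_xB_k(u,x)f_G(x,w)=\sum_xB_k(w,x)f_G(x,u).
\]
\end{fact}

\begin{fact}\label{spheres}
Let $v$ and $c$ be distinct nodes of a partial graph.

(a) $|S_{m-1}(v)\cap S_{m-1}(c)|=O(q^{m-2})$.

(b) $|S_{m-2}(v)\cap S_{m-2}(c)|$ is $O(q^{m-3})$, and is $O(q^{m-4})$ unless $\dist(v,c)=2$.

(c) If $v$ and $c$ are not adjacent, then $|S_{m-2}(v)\cap S_{m-1}(c)|\le(1+O(1/q))q^{m-3}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{embed}]
Steps 1--3 describe how $H$ looks from a typical node. Step 4 restores the missing nodes, Step 5 restores the missing edges, and Step 6 shows that no short cycle has been created.

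Put $s=t+1$ and $\eta=s^3h/q$. Then $1/q\le\eta\le2\varepsilon/s$. We take $\varepsilon$ small, so that $d$ is large and $b\le sd$. Let $D$ be the set of nodes that carry stubs. Distances and spheres refer to $H$ unless stated otherwise.

\medskip\noindent\emph{Step 1: $H$ is bipartite, and most nodes are perfect.}
Call $u$ \emph{clean} if $\dist(u,D)\ge m-1$. All but $O(sq^{m-1})$ nodes are clean. Let $\lambda(u)$ be the number of stubs at distance $m-1$ from $u$.

If both ends of an edge $xy$ are clean, the tree of depth $m$ grown from $xy$ has $M-\lambda(x)-\lambda(y)$ nodes. Hence $\lambda(x)+\lambda(y)\ge t$. There are at least $q^{m+1}-O(sq^m)$ such edges. The sum of $\lambda(x)+\lambda(y)$ over them is at most $dbq^{m-1}\le tq^{m+1}+O(hq^m)$. So one of them has $\lambda(x)+\lambda(y)=t$, and its tree spans $H$.

An edge between two nodes at even distance in this tree would close a cycle of length at most $2m+1$. Thus $H$ is bipartite, with sides of sizes $\kappa_{m+1}-\lambda(x)$ and $\kappa_{m+1}-\lambda(y)$.

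For a node $u$, let $V_u$ be the side $\{w:J(u,w)=1\}$, and let $t_u=\kappa_{m+1}-|V_u|$. Then $0\le t_u\le t$, and $t_u+t_x=t$ for adjacent $u$ and $x$. Counting the edges at one side shows that
\begin{equation}\label{side}
\text{the side opposite to $V_u$ carries } dt_u+(b-dt)/2\le dt_u+h\text{ stubs.}
\end{equation}
Let $\Phi(u)=\{w\in V_u:\dist(u,w)>m\}$, so that $f_H(u,\cdot)$ is the indicator function of $\Phi(u)$. If $\dist(u,D)\ge m-2$ and there are $j$ stubs at distance $m-2$ from $u$, counting walks gives
\begin{equation}\label{phi}
|\Phi(u)|=jq+\lambda(u)-t_u .
\end{equation}
In particular, $\lambda(u)\ge t_u$ for clean $u$. Call $u$ \emph{perfect} if it is clean and $\lambda(u)=t_u$, that is, if it is clean and $\Phi(u)=\emptyset$.

On a side where $t_u=\alpha$, the sum of $\lambda(u)$ is at most $(d\alpha+h)q^{m-1}$ by \eqref{side}, and at least $q^m-O(sq^{m-1})$ nodes are clean. Therefore all but $O(hq^{m-1})$ nodes are perfect.

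\medskip\noindent\emph{Step 2: the neighbors of a perfect node.}
Let $\rho$ be perfect and $c\notin V_\rho$. We claim that
\begin{equation}\label{perfect}
\sum_{u\sim\rho}f_H(u,c)=\begin{cases}0&\text{if }\dist(\rho,c)\le m-1,\\ \delta(c)&\text{otherwise.}\end{cases}
\end{equation}
The first case is clear. In the second, every neighbor of $c$ is at distance $m$ from $\rho$. So there are exactly $\deg c$ paths of length $m+1$ from $\rho$ to $c$. By the girth condition they start with different edges, and the claim follows.

Let $Q$ be the set of nodes with a perfect neighbor. For $u\in Q$, we have $\dist(u,D)\ge m-2$, and $\Phi(u)\subseteq D$ by \eqref{perfect}. Put
\[
\tau(u)=S_{m-2}(u)\cap D,\qquad \sigma(\rho)=S_{m-1}(\rho)\cap D .
\]
The set $\sigma(\rho)$ is the disjoint union of the sets $\tau(u)$ over $u\sim\rho$. Fact~\ref{exchange} with $k=m-2$ gives
\begin{equation}\label{sym}
|\tau(u)\cap\Phi(w)|=|\tau(w)\cap\Phi(u)|\qquad(u,w\in Q).
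\end{equation}

If $w$ is clean, no stub is at distance $m-1$ from two of its neighbors. So \eqref{side} gives
\begin{equation}\label{nbr}
\sum_{x\sim w}\lambda(x)\le d(t-t_w)+h\qquad(w\text{ clean}).
\end{equation}
Write $\alpha=t_\rho$ and $\beta=t-\alpha$. At most $\alpha$ neighbors of $\rho$ are not clean. Hence \eqref{phi} and \eqref{nbr} give
\begin{equation}\label{first}
\sum_{u\sim\rho,\ u\text{ clean}}|\Phi(u)|+\sum_{u\sim\rho,\ u\text{ not clean}}\lambda(u)\le\alpha\beta+h\le2h .
\end{equation}

Now fix a neighbor $u$ of $\rho$ that is not clean. It has $j$ stubs at distance $m-2$, where $1\le j\le\alpha$. It has at least $d-j-\lambda(u)\ge d-3h$ clean neighbors. Through a clean neighbor $x$, it reaches exactly $\lambda(x)-j$ stubs at distance $m$. Let $r$ be the number of all other stubs of $V_u$ within distance $m$ of $u$. The remaining stubs of $V_u$ lie in $\Phi(u)$. By \eqref{side} and \eqref{phi},
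\begin{align*}
\sum_{c\in\Phi(u)}(\delta(c)-1)&+\sum_{x\sim u,\ x\text{ clean}}(\lambda(x)-\alpha)+r\\
&\le d\alpha+h-(jq-\beta)-(d-3h)(\alpha-j)=O(sh).
\end{align*}
Every term on the left is nonnegative. We draw three conclusions.
\begin{itemize}
\item[(A)] Only $O(sh)$ nodes of $\Phi(u)$ carry more than one stub.
\item[(B)] If $m\ge3$, each $v\in\tau(u)$ has $O(sh)$ nodes of $D$ at distance two. Indeed, such a node is at distance $m-2$ from $u$, or at distance $m$ along a path through $v$. In both cases its stubs are counted in $r$.
\item[(C)] All but $O(s^2h)$ nodes of $(D\cap V_u)\setminus\Phi(u)$ lie in $\sigma(x)$ for some perfect neighbor $x$ of $u$. This holds because $\lambda(x)\le s(\lambda(x)-\alpha)$ when $x$ is clean but not perfect.
\end{itemize}

\medskip\noindent\emph{Step 3: most nodes are simple.}
Call a perfect node \emph{simple} if each of its neighbors has at most one stub at distance $m-2$.

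Take a perfect node $\rho$ on each side. By \eqref{perfect}, each node of $D\setminus V_\rho$ lies in $\sigma(\rho)$ or in $\Phi(u)$ for some $u\sim\rho$. So \eqref{first} and (A) show that only $O(s^2h)$ nodes carry more than one stub.

A perfect node that is not simple has a neighbor $u\in Q$ for which $\tau(u)$ contains either one of these nodes or two different nodes. The latter requires $m\ge3$. By (B) and Fact~\ref{spheres}(b), the number of such $u$ is at most
\[
O(s^2h)\,q^{m-2}+sd\cdot O(sh)\cdot O(q^{m-3})+(sd)^2\,O(q^{m-4})=O(s^2hq^{m-2}).
\]
Therefore all but $O(s^2hq^{m-1})$ nodes of $H$ are simple.

Let $D_1$ be the union of the sets $\sigma(\rho)$ over all simple $\rho$, and let $L=D\setminus D_1$. Each node of $D_1$ carries one stub and lies in at most $q^{m-1}$ of these sets. Also $|\sigma(\rho)|=t_\rho$ for simple $\rho$. Hence $|D_1\setminus V_\rho|\ge t_\rho q-O(s^3h)$. By \eqref{side},
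\begin{equation}\label{left}
\text{the nodes of $L$ carry $O(\eta q)$ stubs in total.}
\end{equation}

\medskip\noindent\emph{Step 4: restoring the nodes.}
A \emph{witness} of $v\in D_1$ is a neighbor $u$ of a simple node with $\tau(u)=\{v\}$. Every $v\in D_1$ has a witness $u$, and \eqref{sym} gives
\begin{equation}\label{wit}
f_H(x,v)=|\tau(x)\cap\Phi(u)|\qquad(x\in Q).
\end{equation}
In particular, if $w$ is a witness of $c$, then $c\in\Phi(u)$ if and only if $v\in\Phi(w)$. So the set
\[
C(v)=\{v\}\cup(\Phi(u)\cap D_1)
\]
does not depend on the witness $u$, and the relation $c\in C(v)$ is symmetric. By \eqref{phi}, \eqref{first} and \eqref{left}, $|C(v)|=q+O(\eta q)$.

Let $\rho$ be perfect with $v\notin V_\rho$. Summing \eqref{wit} over $x\sim\rho$ and using \eqref{perfect}, we find that $\sigma(\rho)$ meets $\{v\}\cup\Phi(u)$ in exactly one node. Thus
\begin{equation}\label{trans}
|\sigma(\rho)\cap C(v)|\le1,\quad\text{with equality if $\rho$ is simple.}
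\end{equation}

Suppose that $c\in C(v)$, and let $w$ be a witness of $c$. Every perfect neighbor $x$ of $w$ has $c\in\sigma(x)$. By \eqref{trans}, $\sigma(x)$ contains no other node of $C(v)$. Applying (C) to $w$ gives $|C(v)\setminus C(c)|=O(\eta q)$. By symmetry, $|C(v)\triangle C(c)|=O(\eta q)$.

Suppose instead that $c\in D_1\setminus C(v)$ is on the same side as $v$. Choose a simple $\rho$ with $v\in\sigma(\rho)$. By \eqref{trans}, some $v'\in\sigma(\rho)$ lies in $C(c)$, and $v'\ne v$. The sets $C(v)$ and $C(v')$ are disjoint, since a common element would violate \eqref{trans}. The previous paragraph now gives $|C(v)\cap C(c)|=O(\eta q)$.

For small $\eta$, these two estimates show that the relation is transitive. The sets $C(v)$ therefore partition $D_1$ into \emph{classes}. By \eqref{trans}, exactly $t_\rho$ classes lie on the side opposite to $V_\rho$.

For each class, add a new node adjacent to all its members. We obtain a bipartite graph $H^+$ with $\kappa_{m+1}$ nodes on each side. Let $Z$ consist of $L$ and the $t$ new nodes. Then $|Z|=O(\eta q)$, and every node outside $Z$ has degree $d$ in $H^+$. We make no claim yet about the girth of $H^+$ or the degrees of the new nodes.

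\medskip\noindent\emph{Step 5: restoring the edges.}
A witness of a class $C$ means a witness of one of its members. By \eqref{trans}, every simple node on the appropriate side is adjacent to a witness of $C$. So $C$ has at least $(1-O(\eta))q^{m-1}$ witnesses. Moreover, for every node $y$ of $H$,
\begin{equation}\label{few}
S_{m-1}(y)\text{ contains at most }(1+O(\eta))q^{m-2}\text{ witnesses of }C .
\end{equation}
To see this, suppose first that $y$ has a neighbor $v\in C$. A witness of $C$ in $S_{m-1}(y)$ is within distance $m$ of $v$, so it must be a witness of $v$ itself. There are at most $q^{m-2}$ of those. If $y$ has no neighbor in $C$, sum Fact~\ref{spheres}(c) over $C$.

Let $U=\{u\in Q:\dist_{H^+}(u,Z)\ge m-1\}$. Call $u\in U$ a \emph{probe} of $y\in Z$ if $H^+$ has exactly one walk of length $m-1$ from $u$ to $Z$, and this walk ends at $y$. We show that every $y\in Z$ has a probe.

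If $y$ is the new node of $C$, any witness of $C$ with no node of $L$ at distance $m-1$ is a probe. By \eqref{left} and \eqref{few}, there are at least $(1-O(\eta))q^{m-1}$ such witnesses.

Now let $y\in L$. By \eqref{left}, all degrees in $H$ are $d-O(\eta q)$, so $|S_m(y)|\ge(1-O(\eta))q^m$. By Step 3, at least $(1-O(\eta))q^{m-1}$ nodes of $S_{m-1}(y)$ have a simple neighbor. Those that are not clean are witnesses, and by \eqref{few} they number $O(sq^{m-2})$. By Fact~\ref{spheres}(a), $O(\eta q^{m-1})$ of them have another node of $L$ at distance $m-1$. All the rest are probes of $y$.

Write $f^+$ and $B^+_k$ for the matrices of $H^+$. For $u\in U$, the row $f^+(u,\cdot)$ vanishes outside $Z$. Indeed, $\tau(u)\subseteq D_1$, and a walk of length at most $m$ from $u$ that uses a new node $z$ and ends in $H$ has the form $u,\dots,v,z,c$, with $v\in\tau(u)$ and $c\in C(v)\setminus\{v\}$. By \eqref{wit}, the number of these walks ending at $c\in D_1$ is $f_H(u,c)$. Hence $f^+(u,c)=0$. For a node $c$ of $H$ outside $D$, we have $f^+(u,c)=f_H(u,c)=0$.

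Fix a probe $p_y$ of each $y\in Z$, and put $\xi(y,y')=f^+(p_y,y')$ for $y,y'\in Z$. Apply Fact~\ref{exchange} in $H^+$, with $k=m-1$, to $u\in U$ and $p_{y'}$. This gives
\begin{equation}\label{xi}
f^+(u,y')=\sum_{y\in Z}B^+_{m-1}(u,y)\,\xi(y',y).
\end{equation}
Taking $u$ to be any probe of $y$, we see that $\xi$ is symmetric and does not depend on the choice of probes. Counting the walks from $p_y$ gives
\[
\sum_{y'\in Z}\xi(y,y')=d-\deg_{H^+}y .
\]
Also, $\xi(y,y')=0$ when $y$ and $y'$ are on the same side.

We next show that $\xi$ takes only the values $0$ and $1$. If $y'\in L$, then $\xi(y,y')=f_H(p_y,y')\in\{0,1\}$, and the value is $0$ if $yy'$ is already an edge. By symmetry, it remains to consider new nodes $y,y'$ on opposite sides, with classes $C,C'$. Every probe $u$ of $y$ satisfies
\[
\xi(y,y')=1-|S_{m-1}(u)\cap C'| .
\]
Average this over the witnesses of $C$ that are probes, and apply \eqref{few} to each node of $C'$. We get $1-\xi(y,y')\le1+O(\eta)<2$. Hence $\xi(y,y')\in\{0,1\}$.

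Let $G$ be $H^+$ together with all edges $yy'$ for which $\xi(y,y')=1$. Then $G$ is a simple $d$-regular bipartite graph on $M$ nodes. For $u\in U$, the right side of \eqref{xi} counts exactly the walks of length at most $m$ from $u$ to $y'$ that use an added edge. All such walks have length $m$ and end in $Z$. Consequently,
\begin{equation}\label{zero}
f_G(u,\cdot)=0\qquad(u\in U).
\end{equation}

\medskip\noindent\emph{Step 6: $G$ has no short cycle.}
Let $X=\{w:f_G(w,\cdot)\ne0\}$. Let $\Omega$ be the set of walks in $G$ of length at most $m$ that start in $X$ and end in $Z$. We estimate $|\Omega|$ in two ways.

Let $\nu(w)$ count the walks from $w$ to $Z$ of lengths $m,m-2,\dots$, and let $\nu'(w)$ count those of lengths $m-1,m-3,\dots$. For $w\notin X$, we have $\nu(w)\le|Z|$. Each column of $f_G$ sums to zero and is supported on $X$, so $\sum_{w\in X}\nu(w)\le|Z||X|$.

If $x\sim w$, then $\nu'(w)\le\nu(x)$, because prepending the edge $xw$ to a walk and cancelling any backtrack is an injective operation. Averaging over $x\sim w$ and summing over $w\in X$ gives $\sum_{w\in X}\nu'(w)\le2|Z||X|$. Thus
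\begin{equation}\label{omega}
|\Omega|\le3|Z||X| .
\end{equation}

We claim that every $w\in X$ is among the first three nodes of at least $d/(2s)$ walks of $\Omega$.

Suppose that $\dist_G(w,Z)\le m-2$, and fix a shortest path from $w$ to $Z$. Let $x$ be a neighbor of $w$ that is not on this path. If $x\in X$, prepend $x$ to the path. If $x\notin X$, then $\sum_{w'\sim x}f_G(w',\cdot)=0$ by Fact~\ref{exchange} with $k=1$. So $x$ has a second neighbor $w'\in X$, and we prepend $w',x$. This gives at least $q$ walks of $\Omega$.

Suppose now that $\dist_G(w,Z)\ge m-1$. Call a neighbor $x$ of $w$ \emph{remote} if $\dist_G(x,Z)\ge m$. Each neighbor $x$ that is not remote gives a walk of $\Omega$ starting with $w,x$.

A remote neighbor $x$ is a clean node of $H$, and $wx$ is an edge of $H$. The node $x$ is not perfect, since otherwise $w\in U$, contrary to \eqref{zero}. Hence $\lambda(x)\ge t_x+1$. The stubs counted by $\lambda(x)$ all lie in $D_1$, on a side that has only $t_x$ classes. Two of them therefore lie in the same class. So $x$ has two walks of length $m$ to the new node of that class, and $x\in X$.

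If $\dist_G(w,Z)=m-1$, each remote neighbor $x$ thus gives a walk of $\Omega$ starting with $x,w$, and we have $d$ walks in all. If $\dist_G(w,Z)\ge m$, then $w$ is clean. By \eqref{nbr}, it has at most
\[
\frac{d(t-t_w)+h}{t-t_w+1}\le d-\frac{d-h}{s}
\]
remote neighbors, so at least $d/(2s)$ of its neighbors are not remote. This proves the claim.

The claim and \eqref{omega} give $d|X|/(2s)\le9|Z||X|$. Since $|Z|=O(\varepsilon d/s)$, the set $X$ is empty when $\varepsilon$ is small. Hence $f_G=0$.

A cycle of length $2j\le2m$ in $G$ would give two walks of length $j$ with the same ends. Extending both by a common walk of length $m-j$ would produce a negative entry of $f_G$. So $G$ has no cycle shorter than $\gamma$. As it is $d$-regular on $M$ nodes, it is a Moore graph.
\end{proof}

\subsection{Leafless elementary trapping sets for large variable degree}

\begin{lem}\label{dich}
For every even $\gamma\ge6$, there are $d_0$ and $\varepsilon_1>0$ with the following property. Let $d\ge d_0$, and let $b\le\varepsilon_1d^{7/6}$ be non-degenerate. If a partial graph has $a$ nodes and $b$ stubs, then $a=\lceil b/d\rceil$ or $a\ge M-\theta(b)$.
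\end{lem}

\begin{proof}
If $a<2b/d$, then $0\le da-b\le a^2<d$, and so $a=\lceil b/d\rceil$.

Otherwise, the average degree $\bar d=d-b/a$ is at least $d/2$. By Theorem~\ref{known}(i), $a\ge M(\bar d;\gamma)\ge2(d/2-1)^m$. It follows that
\[
t:=M-a\le M(d;\gamma)-M(\bar d;\gamma)=O(d^{m-1}b/a)=O(b/d)=O(\varepsilon_1d^{1/6}).
\]
Suppose that $t>\theta(b)$. Then $t\ge1$ and $b\le(d-2)t$ by \eqref{beyond}. For small $\varepsilon_1$ and large $d_0$, Theorem~\ref{embed} applies with $h=(t+1)^2$.

Let $F$ be the subgraph induced by the $t$ missing nodes in the resulting Moore graph. Each of the $dt-2|E(F)|$ edges leaving $F$ accounts for a stub. The integer $e=(dt-b)/2$ therefore satisfies
\[
t\le e\le|E(F)|\le\exn(t).
\]
Since $0<2e\le t^2<d$, we have $t=\lceil b/d\rceil$. So $b$ is degenerate, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}(ii)]
Take $d_0>57$. Then $\gamma\in\{6,8,12\}$, and the constants of Lemma~\ref{dich} can be chosen to be absolute. Increase $d_0$ so that $\varepsilon_1d_0^{1/6}\ge12$ and $\theta(b)\le d$ throughout the range.

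Let $b$ be non-degenerate. The normal graph of a LETS has at least as many edges as nodes, so a LETS of size $\lceil b/d\rceil$ would make $b$ degenerate. The result now follows from Lemma~\ref{dich} and Fact~\ref{upper}.

Let $b=dk-2e$ be degenerate. Every $(a,b)$ LETS has $a\ge\lceil b/d\rceil=k$. For the converse, take an extremal graph for $\exn(k)$. It is connected, since otherwise a bridge could be added. Choose a connected spanning subgraph with $e\ge k$ edges. Delete leaves repeatedly, and then subdivide an edge as many times as nodes were deleted. The resulting graph has $k$ nodes, $e$ edges, girth at least $\gamma$, and all degrees between $2$ and $k-1<d$. It is the normal graph of a $(k,b)$ LETS.
\end{proof}

The embedding also identifies the smallest structures. The cases $t=1$ and $t=2$ below show that, for large $d$, the constructions of \cite{DB} for $b=d$ and $b=2d-2$ give all the LETSs of minimum size.

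\begin{cor}
Let $\gamma\in\{6,8,12\}$, let $d$ be sufficiently large, and suppose that a Moore graph of degree $d$ and girth $\gamma$ exists. Let $\varepsilon<1/2$ be as in Theorem~\ref{embed}.

(i) If $b\le2\varepsilon d$ is even, the normal graph of every LETS of size $\T^b_{LETS}(d;g)$ with $b$ unsatisfied checks is a Moore graph with $b/2$ edges deleted.

(ii) If $b=(d-2)t+2$ with $1\le t<\gamma$, it is a Moore graph with a tree on $t$ nodes deleted.
\end{cor}

\begin{proof}
By Theorem~\ref{exact}, the normal graph has $M$ nodes in (i) and $M-t$ nodes in (ii). Theorem~\ref{embed} embeds it in a Moore graph, which proves (i). In (ii), the missing nodes induce a forest $F$. If $j$ edges disjoint from $F$ are also missing, then $b=dt-2|E(F)|+2j$. This forces $|E(F)|=t-1$ and $j=0$.
\end{proof}

\subsection{Other categories of trapping sets}

Let $\T^b_{ETSL}(d;g)$ be the smallest size of an ETSL with $b$ unsatisfied checks. It was shown in \cite[Theorem 3]{DB} that $\T^{b+d-2}_{ETSL}\le\T^b_{LETS}+1$ for $b\ge1$, with equality for $b=1$. We obtain equality in many more cases.

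\begin{cor}
Under the hypotheses of either part of Theorem~\ref{exact}, if $1\le b<(d-2)\gamma$, then
\[
\T^{b+d-2}_{ETSL}(d;g)=n-\theta(b)+1 .
\]
\end{cor}

\begin{proof}
The upper bound follows from the result just quoted. For the lower bound, delete a leaf from the normal graph of an ETSL with $b+d-2$ unsatisfied checks. This leaves a partial graph with a cycle and $b$ stubs. It is not a $\gamma$-cycle, so it has more than $\gamma\ge\lceil b/d\rceil$ nodes. Now apply Theorem~\ref{lowsmall} or Lemma~\ref{dich}.
\end{proof}

\begin{rem}
Lemma~\ref{dich} also restricts the size of non-elementary trapping sets. At each check node, pair the incident edges, leaving one over if the degree is odd, and replace each pair by an edge between its two variable nodes. A cycle of length $l$ in the resulting graph gives a closed trail of length $2l$ in the Tanner graph. Every $(a,b)$ trapping set thus yields a partial graph with $a$ nodes and $b$ stubs.
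\end{rem}

\section{Conclusion}\label{concl}

For $g\ge10$ and parameters at which the cage is a Moore graph, we found the exact minimum size of LETSs for all admissible $b\le3d-5$. For large $d$, we did so for all admissible $b\le\varepsilon_1d^{7/6}$, by showing that a trapping set smaller than the predicted size would have to lie inside a generalized polygon.

Three cases are not settled here. The first is that of odd $b<d-2$, for which Theorem~\ref{lowsmall} gives only the lower bound $M+1$. The second is that of larger $b$ for the finitely many degrees below $d_0$, a constant that we have not computed. The third is that of cages that are not Moore graphs, for which Theorem~\ref{lowsmall} and Lemma~\ref{dich} remain valid but do not meet the upper bound.

\section{Appendix}

{\bf Proof of Fact~\ref{upper}:}
Let $t=\theta(b)$. If $t=-1$, then $b=d-2$, and we subdivide one edge of a cage.

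Otherwise, delete a star on $t$ nodes from the cage, deleting nothing if $t=0$. Since $\gamma\ge5$, the star is induced and every other node loses at most one neighbor. This creates $b_0=(d-2)t+2$ stubs if $t\ge1$, and $b_0=0$ stubs if $t=0$. By the definition of $\theta$, the number $j=(b-b_0)/2$ is an integer with $0\le j\le d-2$, and $j\le d-3$ if $t\ge1$.

The remaining graph is triangle-free with minimum degree at least $d-1$. Any maximal matching in it has at least $d-1$ edges. Indeed, an uncovered node has its neighbors in distinct matching edges, and if no node is uncovered, the matching covers at least $2(d-1)$ nodes. Delete $j$ edges of such a matching. All degrees remain at least two; for $d=3$, this is because $t=0$ or $j=0$. The result has $n-t$ nodes and $b$ stubs. \hfill$\blacksquare$

{\bf Proof of Fact~\ref{exchange}:}
The case $k=0$ is the symmetry of $f_G$, so let $k\ge1$. Concatenate a walk of length $k$ from $u$ to $x$ with a walk of length $l$ from $x$ to $w$, and cancel the $j$ steps that are retraced. This gives a walk of length $k+l-2j$ from $u$ to $w$.

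Conversely, fix such a walk and $j\le\min\{k,l\}$. If $j=0$, it comes from one pair of walks. If $j\ge1$, the cancelled part can be attached after step $k-j$ in
\[
(d-\mathbf 1_{j<k}-\mathbf 1_{j<l})\,q^{j-1}
\]
ways, since every choice is made at a node within distance $k-1$ of $u$. Hence $(B_kB_l)(u,w)$ is a linear combination of the numbers $B_{k+l-2j}(u,w)$, with coefficients depending only on $d,k,l$. The same holds with $u$ and $w$ interchanged, so $(B_kB_l)(u,w)=(B_kB_l)(w,u)$.

Finally, $(B_kJ)(u,w)$ and $(B_kJ)(w,u)$ are both $dq^{k-1}$ or both $0$, according to the sides of $u$ and $w$. \hfill$\blacksquare$

{\bf Proof of Fact~\ref{spheres}:}
The last $m$ steps of a walk are determined by their two ends, so $B_\ell(v,c)\le d^{\max\{0,\ell-m\}}$. For a node of $S_k(v)\cap S_l(c)$, consider its shortest paths to $v$ and to $c$. If they share their first $j$ steps and no more, the remaining parts form a walk of length $\ell=k+l-2j$ from $v$ to $c$. Each length $\ell$ therefore contributes at most
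\[
d^{\,j}B_\ell(v,c)\le\max\{d^{(k+l-\ell)/2},\ d^{(k+l+\ell)/2-m}\}
\]
nodes to the intersection.

In (a), $2\le\ell\le2m-2$, and each contribution is at most $d^{m-2}$. In (b), the length $\ell=2$ contributes at most $d^{m-3}$, and each $\ell$ with $4\le\ell\le2m-4$ contributes at most $d^{m-4}$. In (c), $\ell$ is odd and $3\le\ell\le2m-3$. The lengths $3$ and $2m-3$ contribute at most $d^{m-3}$ each, and the others at most $d^{m-4}$ each. If the two extreme lengths are different, they cannot both occur, because their sum is less than $\gamma$. \hfill$\blacksquare$

\end{document}
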